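\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\begin{center}
{\Large\bf Efficient tests from $n$ group means: the attainable order of accuracy is proportional to $n$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.6cm}\noindent{\bf Abstract}

Grouped empirical likelihood (GEL) replaces $N$ observations by $n\ll N$ group means and loses nothing to first order as $n\to\infty$. This paper determines what grouping costs beyond first order. For a fixed number of estimating equations and every large fixed $n$, we construct a randomized test from the group means whose level error is $O(N^{-cn})$ as $N\to\infty$, with $c>0$ free of $n$. It needs $\lceil 2cn\rceil+2$ moments but no Cram\'er condition, and it has the local power of GEL as $n\to\infty$. Conversely, any test based on $n$ group means whose level error is uniformly $O(N^{-\tau})$ has limiting power at most $\alpha+C\sqrt{n/\tau}$ against a given Gaussian local alternative. For efficient one-sided tests of level $\alpha\le1/3$ with independent observations of common unknown variance, we find the sharp threshold. The exponent can be $\rho n$ for large $n$ if $\rho<(\sqrt{1+M_\alpha^2}-1)/6$, and cannot if $\rho$ exceeds this value, where $M_\alpha$ is the normal Mills ratio at the critical point. For identically distributed observations the threshold is located within a factor of three.

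\vspace{0.6cm}\noindent{\bf KEY WORDS:} batch means; coverage error; estimating equation; grouped empirical likelihood; lower bound.

\section{Introduction}

Empirical likelihood (EL) originates with Owen \cite{owen88}, and Qin and Lawless \cite{ql} developed it for estimating equations. Much of its reputation rests on higher order accuracy. DiCiccio et al.\ \cite{dhr} showed that a Bartlett correction lowers its coverage error from $O(N^{-1})$ to $O(N^{-2})$. When the whole sample is available, still higher orders can be reached at no first order cost in power, by inverting Edgeworth expansions \cite{hall83} or iterating the bootstrap \cite{hm}. These results assume enough moments and Cram\'er's condition. Hall and Jing \cite{hj} studied coverage bounds that are uniform over classes of distributions.

For massive data, Wang and Xiong \cite{wx} proposed grouped empirical likelihood (GEL), a relative of the blockwise EL of Kitamura \cite{kit}. GEL sees the data only through $n$ group means of the estimating function. They proved that it shares the first order behavior of EL as $n\to\infty$, and suggested from experiments that about one hundred groups are enough. Their theory leaves open how much accuracy a given number of groups can support.

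The closest results concern batch means in simulation. He and Lam \cite{hl} expanded the coverage of the standard intervals with a fixed number of batches, and found an error $O(N^{-1})$ for symmetric intervals. He et al.\ \cite{hly} obtained $O(N^{-2})$ at low cost with a studentized cheap bootstrap, which resamples individual observations. These works analyze particular procedures. We are not aware of a result on the best accuracy among all procedures that use only group means.

In this paper we show that, for tests with the local power of GEL, the best exponent $\tau$ in a level error $O(N^{-\tau})$ is proportional to $n$. Some requirement on power is essential, since rejecting with probability $\alpha$ regardless of the data has no level error. Our results hold in fixed dimension, with $N\to\infty$ for each fixed $n$.

First, under moment conditions alone, a randomized modification of GEL attains $\tau=cn$ for all large $n$. Thus a fixed number of group means suffices to surpass the Bartlett rate, even for discrete data. Second, no test based on $n$ group means has $\tau\gg n$ and nontrivial local power. Third, for one-sided tests with independent observations of common variance, full efficiency is possible up to an explicit critical value of $\tau/n$ and impossible beyond it.

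The proofs draw on several classical ideas: the form of unbiased estimators of zero under a mean constraint \cite{hoef}, Stein's equation \cite{stein}, restricted range inequalities for weighted polynomials \cite{ms}, and expansions for smooth functions of sums \cite{gh,barb}. The lower bounds are related to the rare outlier argument of Bahadur and Savage \cite{bs}, although they use only bounded and Gaussian observations.

Section \ref{s2} recalls GEL and defines the order of accuracy. Section \ref{s3} gives the accurate tests, Section \ref{s4} the matching impossibility result, and Section \ref{s5} the sharp threshold. Section \ref{s6} concludes. The Appendix contains the proofs.

\section{Grouped empirical likelihood and the order of accuracy}\label{s2}

Let $N=nm$ observations $X_{ij}$ form $n$ groups of size $m$, and let $g(X,\theta)\in\R^r$ be an estimating function. Put $\xi_{ij}=g(X_{ij},\theta_0)$. We test $H_0:\E\xi_{ij}=0$ at level $\alpha$. Write
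\[
z_i=\frac1{\sqrt m}\sum_{j=1}^m\xi_{ij},\quad V=\sum_{i=1}^nz_iz_i',\quad S=V^{-1/2}\sum_{i=1}^nz_i,\quad h_{\max}=\max_i z_i'V^{-1}z_i,
\]
and let $Z$ be the $n\times r$ matrix with rows $z_i'$. The GEL statistic of \cite{wx} is
\[
\ell_G=\frac{-2\log R_G(\theta_0)}m=-2\sup\Big\{\sum_i\log(nq_i):\ q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_iz_i=0\Big\}.
\]
The GEL test rejects when $\ell_G>c_\alpha$, the upper $\alpha$ quantile of $\chi^2_r$.

By a \emph{local sequence} we mean the following. As $n\to\infty$, with $m=m(n)$ arbitrary, the $\xi_{ij}$ are i.i.d.\ with positive definite covariance $\Sigma$, the moments $\E\|\Sigma^{-1/2}\xi_{ij}\|^3$ stay bounded, and $\sqrt N\,\Sigma^{-1/2}\E\xi_{ij}\to\delta$. After standardizing to $\Sigma=I$, the $z_i$ have bounded third moments. Hence $V/n\to I$ in probability, $n^{-1/2}\sum z_i\to\mathcal N(\delta,I)$ in law, and $\max\|z_i\|=O_p(n^{1/3})$. The usual EL expansion \cite{owen01,wx} then gives
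\begin{equation}\label{first}
\ell_G=\|S\|^2+o_p(1),\qquad \|S\|^2\stackrel d\longrightarrow\chi^2_r(\|\delta\|^2),\qquad h_{\max}=O_p(n^{-1/3}).
\end{equation}

A \emph{grouped test} is any measurable $\psi:\R^{n\times r}\to[0,1]$. It rejects with probability $\psi(Z)$. To describe its accuracy we use the following conditions, with $\tau>0$ and $b<\infty$.

\begin{enumerate}[label={},leftmargin=*]
\item \textbf{Condition 1.} The $\xi_{ij}$ are independent, with mean zero and a common, unknown, positive definite covariance $\Sigma$.
\item \textbf{Condition 2.} $\E\|\Sigma^{-1/2}\xi_{ij}\|^{\lceil2\tau\rceil+2}\le b$ for all $i,j$.
\item \textbf{Condition 3.} The $\xi_{ij}$ are identically distributed.
\end{enumerate}

Fix $n$. Grouped tests $\psi_{n,m}$, $m\ge1$, have \emph{order} $\tau$ if, for every $b$,
\begin{equation}\label{order}
\sup|\E\psi_{n,m}(Z)-\alpha|=O(N^{-\tau})\quad\text{as }m\to\infty,
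\end{equation}
where the supremum is over all laws satisfying Conditions 1--3. They have \emph{strong order} $\tau$ if \eqref{order} holds under Conditions 1 and 2 alone. Strong order allows the shape of the distribution to vary, for instance between servers. The constant in \eqref{order} may depend on $n$ and $b$. The level error is also the coverage error of the confidence set obtained by inverting the test.

\section{Grouped tests of order proportional to $n$}\label{s3}

\begin{theorem}\label{t1}
Let $r\ge1$ and $0<\alpha<1$. There are $c=c(r,\alpha)>0$, numbers $\epsilon_n\to0$ and, for all large $n$, grouped tests $\psi_n$ not depending on $m$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\psi_n$ has strong order $cn$.
\item $\big|\psi_n(Z)-\I\{\|S\|^2>c_\alpha\}\big|\le\epsilon_n$ whenever $V$ is nonsingular, $h_{\max}\le1/\log n$ and $\big|\|S\|^2-c_\alpha\big|\ge\epsilon_n$.
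\item $\E\big|\psi_n(Z)-\I\{\ell_G>c_\alpha\}\big|\to0$ along every local sequence.
\end{enumerate}
\end{theorem}

By (c), $\psi_n$ makes the same decision as GEL with probability tending to one. The constant $c$ does not have to shrink for this to happen. Lattice distributions are allowed in (a).

For a mean, $g(X,\theta)=X-\theta$, part (b) also describes the confidence set. Draw one uniform variable and retain the values of $\theta$ at which $\psi_n$ is below it. For every $\theta$, $h_{\max}$ is at most the largest leverage of $Z$ augmented by a column of ones, and this bound is free of $\theta$. So, for i.i.d.\ data with three moments and with probability tending to one as $n\to\infty$, the set lies between the two ellipsoids $\{\theta:\|S\|^2\le c_\alpha\pm\epsilon_n\}$.

\section{The limit imposed by grouping}\label{s4}

The next theorem holds for every $n$. It assumes no invariance or smoothness of the tests.

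\begin{theorem}\label{t2}
Let $n,r\ge1$, and let the grouped tests $\psi_{n,m}$ have order $\tau\ge1$. If the $\xi_{ij}$ are i.i.d.\ $\mathcal N(\delta/\sqrt N,I_r)$, then
\[
\limsup_{m\to\infty}|\E\psi_{n,m}(Z)-\alpha|\le C_\delta\sqrt{\frac n\tau},\qquad C_\delta=3\sum_{j\ge1}\frac{\|\delta\|^jj^{(j+3)/2}}{j!}<\infty.
\]
\end{theorem}

In particular, with a fixed number of groups, tests that have every order have no power beyond $\alpha$ against these alternatives. By \eqref{first}, the limiting power of GEL exceeds $\alpha$ at each $\delta\ne0$. Theorems \ref{t1} and \ref{t2} therefore give the following.

\begin{corollary}
There are constants $0<c<C<\infty$, depending only on $r$ and $\alpha$, with this property. Grouped tests whose power against Gaussian local alternatives tends to that of GEL, as $m\to\infty$ and then $n\to\infty$, can have order $cn$ for all large $n$. They cannot have order $Cn$ for infinitely many $n$.
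\end{corollary}

\section{The sharp threshold for one-sided tests}\label{s5}

Now let $r=1$, and test $H_0$ against a positive mean. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
z_\alpha=\Phi^{-1}(1-\alpha),\qquad M_\alpha=\frac{\alpha}{\varphi(z_\alpha)},\qquad \rho_\alpha=\frac{\sqrt{1+M_\alpha^2}-1}{6}.
\]
Write $\E_{\delta,\sigma}$ for expectation when the $\xi_{ij}$ are i.i.d.\ $\mathcal N(\sigma\delta/\sqrt N,\sigma^2)$. A family $(\psi_{n,m})$ is \emph{efficient} if it reaches the Neyman--Pearson bound whatever the scale:
\[
\liminf_{n\to\infty}\ \inf_{\sigma>0}\ \liminf_{m\to\infty}\E_{\delta,\sigma}\psi_{n,m}(Z)\ge\Phi(\delta-z_\alpha)\quad\text{for all }\delta>0.
\]

\begin{theorem}\label{t3}
Let $r=1$ and $0<\alpha\le1/3$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\rho<\rho_\alpha$, there is an efficient family with strong order $\rho n$ for all large $n$. Its tests do not depend on $m$, and their power tends to $\Phi(\delta-z_\alpha)$ along every local sequence.
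\item If $\rho>\rho_\alpha$, no efficient family has strong order $\rho n$ for infinitely many $n$.
\item If $\rho>3\rho_\alpha$, no efficient family has order $\rho n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The constant has an informal explanation. Displace one group mean by $y$ times the root sum of squares of the others. Strong order $\tau$ forces the rejection probability to respond linearly over the range $|y|<\{(1+6\tau/n)^2-1\}^{1/2}$. Efficiency fixes the slope at $\varphi(z_\alpha)$. The line $\alpha+y\varphi(z_\alpha)$ becomes negative at $y=-M_\alpha$, and Theorem \ref{t3} shows that this is the only obstruction.

Table \ref{tab} evaluates the constants. Its last row is the asymptotic number of groups needed for each factor $N^{-1}$ of strong accuracy.

\begin{table}[ht]
\centering
\caption{The threshold in Theorem \ref{t3}.}\label{tab}
\begin{tabular}{lcccc}
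\toprule
$\alpha$&0.10&0.05&0.025&0.01\\
\midrule
$M_\alpha$&0.570&0.485&0.428&0.375\\
$\rho_\alpha$&0.0252&0.0186&0.0146&0.0113\\
$1/\rho_\alpha$&40&54&68&88\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s6}

The number of groups governs the attainable accuracy. Level error $N^{-\tau}$ with the local power of GEL requires a number of groups proportional to $\tau$, and asymptotically that many are enough.

The tests constructed here establish what is possible and are not tuned for practice. They are randomized, one step of the construction is an existence argument, and we do not bound the constant in \eqref{order} as a function of $n$. Their confidence sets need not be convex. The exact thresholds for two-sided tests, and for one-sided tests under Condition 3, remain open.

\appendix
\section{Appendix}

Throughout, $G$ is an $n\times r$ matrix of independent standard normal variables, with rows $G_i'$. For a multi-index $\nu$ on its entries, $\He_\nu$ is the Hermite polynomial for which $\E\partial^\nu h(G)=\E[h(G)\He_\nu(G)]$. Let $\mathcal A$ be the set of nonzero multi-indices whose order in each row is either $0$ or at least $3$.

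Let $\mathcal G$ be the group of $r\times r$ matrices with positive determinant, with right Haar measure $dH$. A function of $Z$ is \emph{invariant} if it is unchanged when every $z_i$ is replaced by $Hz_i$, $H\in\mathcal G$. A \emph{smooth invariant test} is an invariant test that is $C^\infty$ on matrices of rank $r$ and equals $\alpha$ elsewhere. The matrix $U=G(G'G)^{-1/2}$ is uniform on the Stiefel manifold and independent of $G'G$.

For $A\subset\{1,\dots,n\}$ put
\[
V_A=\sum_{i\in A}z_iz_i',\qquad V_{-A}=V-V_A,\qquad \Lambda_A^2=1+\lambda_{\max}(V_{-A}^{-1}V_A).
\]

Three lemmas yield the upper bounds. The first reduces accuracy to finitely many Gaussian identities. The second shows that these identities are insensitive to configurations with very large outliers. The third constructs a test that satisfies them.

\subsection{Gaussian identities that imply accuracy}

\begin{lemma}\label{l1}
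Let $k=\lceil2\tau\rceil-1$ and $3k+3<d:=\lfloor n/r\rfloor$. A smooth invariant test $\psi$ has strong order $\tau$ if, with $K=3k$,
\begin{equation}\label{orth}
\E\psi(G)=\alpha,\qquad \E[\psi(G)\He_\nu(G)]=0\quad(\nu\in\mathcal A,\ |\nu|\le K).
\end{equation}
\end{lemma}

\begin{proof}
By invariance, take $\Sigma=I$. Constants may depend on $n,r,k,b,\psi$, but not on $m\ge2$ or on the laws. A \emph{hybrid} $W$ is formed like $Z$ after some of the $\xi_{ij}$ are replaced by independent $\mathcal N(0,I)$ vectors and at most one is deleted. Let $\sigma_r$ denote the smallest singular value. Uniformly over hybrids and deterministic matrices $x$,
\begin{equation}\label{small}
\Pr\{\sigma_r(W+x)\le t\}\le C(t+m^{-1/2})^d.
\end{equation}
Indeed, on this event each of $d$ disjoint blocks of $r$ rows has a row within $\sqrt r\,t$ of the span of its other rows. Condition on those other rows and apply the Berry--Esseen theorem in a direction normal to their span. This bounds the probability for one block by $C(t+m^{-1/2})$, and the blocks are independent.

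Invariance and compactness of the Stiefel manifold give $|\partial^\nu\psi(Z)|\le C\sigma_r(Z)^{-|\nu|}$. Let $\omega$ be the convolution of $\I\{\sigma_r\ge1\}$ with a smooth probability density supported in the ball of radius $1/2$. Put $\tilde\psi(Z)=\psi(Z)\omega(\sqrt mZ)$. Then $|\partial^\nu\tilde\psi|\le C(\sigma_r+m^{-1/2})^{-|\nu|}$, so \eqref{small} implies
\begin{equation}\label{der}
\sup_x\E|\partial^\nu\tilde\psi(W+x)|\le C\qquad(|\nu|\le3k+3).
\end{equation}

Enumerate the $N$ observations. Let $L_l(h)$ be the expectation of $h$ when the first $l$ are kept and the rest are Gaussian. We claim that, for $0\le q\le k$ and $h=\partial^\mu\tilde\psi$ with $|\mu|\le3(k-q)$,
\begin{equation}\label{claim}
L_l(h)=L_0(h)+\sum_{\nu\in\mathcal A,\,|\nu|\le3q}C_{l,\nu}L_0(\partial^\nu h)+O(m^{-(q+1)/2})
\end{equation}
uniformly in $l$, with bounded coefficients $C_{l,\nu}$.

For the $l$th observation $\xi$, let $\sum c_\nu t^\nu$ be the formal series of $e^{-\|t\|^2/2}\E e^{t'\xi}$ up to degree $q+2$. Its terms of degrees one and two vanish. Taylor expansion about the hybrid with this observation deleted, together with \eqref{der}, gives
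\[
L_l(h)-L_{l-1}(h)=\sum_{3\le|\nu|\le q+2}c_\nu m^{-|\nu|/2}L_{l-1}(\partial^\nu h)+O(m^{-(q+3)/2}),
\]
where $\nu$ acts on the row containing $\xi$. Sum over at most $nm$ steps. For $q=0$ this proves \eqref{claim}. For $q\ge1$, apply \eqref{claim} inductively to $\partial^\nu h$ with $q'=q+2-|\nu|<q$. This is allowed, and produces derivatives of $h$ of order at most $3q$, because $|\nu|+3q'\le3q$. The resulting remainder is of order $m\cdot m^{-|\nu|/2}m^{-(q'+1)/2}=m^{-(q+1)/2}$. Since $\mathcal A$ is closed under addition, \eqref{claim} follows.

Take $q=k$, $h=\tilde\psi$ and $l=N$. By \eqref{small}, $\E\psi(Z)=L_N(\tilde\psi)+O(m^{-d/2})$. By the Cauchy--Schwarz inequality, $L_0(\partial^\nu\tilde\psi)=\E[\psi(G)\He_\nu(G)]+O(m^{-d/4})$. Now use \eqref{orth} and $d/4\ge(k+1)/2\ge\tau$.
\end{proof}

\subsection{A restricted range inequality}

\begin{lemma}\label{l2}
Fix $R_1>0$ and $J\ge1$. Suppose that either
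\begin{enumerate}[label=(\roman*)]
\item $J=1$ and $0<\kappa\le\kappa_0(r,R_1)$, a suitable positive constant; or
\item $r=1$ and $0<\kappa<\sqrt{1+R_1^2}-1$.
\end{enumerate}
Then there is $c_1>0$ such that, for large $n$, all $1\le|A|\le J$ and all polynomials $P$ of degree at most $\kappa n$,
\[
\E\big[|P(U)|\,\Lambda_A(U)^J\,\I\{\Lambda_A(U)^2>1+R_1^2\}\big]\le e^{-c_1n}\,\E|P(U)|.
\]
\end{lemma}

\begin{proof}
(i) Restricted to the Stiefel manifold, these polynomials form a rotation invariant space of dimension $D\le\exp\{n\kappa\log(e+er/\kappa)\}$. By transitivity its reproducing kernel equals $D$ on the diagonal, and so is bounded by $D$ in absolute value. Hence $\sup|P|\le D\,\E|P|$. Also $1-\Lambda_A^{-2}$ has the $\mathrm{Beta}(r/2,(n-r)/2)$ law, which gives
\[
\E[\Lambda_A\I\{\Lambda_A^2>1+R_1^2\}]\le Cn^{r/2}(1+R_1^2)^{-n/2}.
\]
The claim follows for small $\kappa$.

(ii) We first prove a bound of Mhaskar--Saff type. Let $q$ be a polynomial of degree at most $K$, let $v\ge1$ be an integer, and let $0<x_0<1$. For $|x|=x_0\cosh t<1$ with $t\ge0$,
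\begin{equation}\label{mrs}
|q(x)|(1-x^2)^{v/2}\le\exp\Big\{t\Big(K+v-\frac v{\sqrt{1-x_0^2}}\Big)\Big\}\max_{|y|\le x_0}|q(y)|(1-y^2)^{v/2}.
\end{equation}
Write $x=x_0(\zeta+\zeta^{-1})/2$, and define $\zeta_1=e^{t_1}$ by $x_0\cosh t_1=1$. Then
\[
1-x^2=(x_0\zeta_1/2)^2(1-\zeta^2\zeta_1^{-2})(1-\zeta^{-2}\zeta_1^{-2}).
\]
The function $(x_0\zeta_1/2)^vq(x)\zeta^{-K}(1-\zeta^{-2}\zeta_1^{-2})^v$ is analytic on $|\zeta|\ge1$, including infinity. On $|\zeta|=1$ its modulus is $|q(x)|(1-x^2)^{v/2}$. The maximum principle at $\zeta=\pm e^t$ therefore gives \eqref{mrs} with the factor
\[
e^{(K+v)t}\{\sinh(t_1-t)/\sinh(t_1+t)\}^{v/2}
\]
in place of the exponential. By convexity of $\coth$, the ratio in braces is at most $e^{-2t\coth t_1}$. Since $\coth t_1=(1-x_0^2)^{-1/2}$, this proves \eqref{mrs}.

Let $j=|A|$. Write $U=(\omega_1\sin\vartheta,\omega_2\cos\vartheta)$, split according to $A$. Here $\omega_1,\omega_2,\vartheta$ are independent, the first two are uniform on spheres, and $\vartheta$ has density proportional to $|\sin\vartheta|^{j-1}|\cos\vartheta|^{n-j-1}$ on the full circle. Then $\Lambda_A=1/|\cos\vartheta|$. Fix $\omega_1,\omega_2$ and write
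\[
T(\vartheta):=P(U)\sin^{j-1}\vartheta=q_1(\sin\vartheta)+q_2(\sin\vartheta)\cos\vartheta,
\]
with $q_1,q_2$ of degree at most $\kappa n+J$.

The function $T(\vartheta)\cos^{n-j-1}\vartheta$ is a trigonometric polynomial of degree $O(n)$. So its maximum modulus $T_*$ is at most $Cn$ times its mean modulus. Put $x_1=R_1/\sqrt{1+R_1^2}$ and $v=n-j-1-J$, and choose $x_0<x_1$ with $(1-x_0^2)^{-1/2}>1+\kappa$. The reflection $\vartheta\mapsto\pi-\vartheta$ shows that $|q_i(y)|(1-y^2)^{v/2}\le CT_*$ for $|y|\le x_0$ and $i=1,2$. By \eqref{mrs},
\[
|T(\vartheta)||\cos\vartheta|^v\le Ce^{-c_2n}T_*\quad\text{when }|\sin\vartheta|\ge x_1,
\]
for some $c_2>0$. Integrate over $\vartheta$, and then over $\omega_1,\omega_2$.
\end{proof}

\subsection{Construction of the tests}

Call a smooth $f:\R^r\to(0,1)$ \emph{regular} if $\E f(G_1)=\alpha$, $\nabla f$ has compact support, and $f$ is radial when $r\ge2$. Let $\T u(s)=s'u(s)-\operatorname{div}u(s)$. Stein's equation $\T u=f-\alpha$ has the smooth solution
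\begin{align*}
u(s)&=\varphi(s)^{-1}\int_s^\infty\{f(t)-\alpha\}\varphi(t)\,dt&&(r=1),\\
u(s)&=-s\int_0^1\{f(ts)-\alpha\}t^{r-1}e^{(1-t^2)\|s\|^2/2}\,dt&&(r\ge2).
\end{align*}
Since $\E f(G_1)=\alpha$, we may replace $\int_s^\infty$ by $-\int_{-\infty}^s$ in the first formula, and $-\int_0^1$ by $\int_1^\infty$ in the second when $s\neq0$. It follows that $\|u\|_\infty\le C_r$, with $C_r$ free of $f$. It also follows that, for large $\|s\|$,
\[
u(s)=\{f(s)-\alpha\}\frac s{\|s\|^2}\int_0^\infty(1+2t/\|s\|^2)^{r/2-1}e^{-t}\,dt.
\]
Hence the derivatives of $u$ are bounded.

A \emph{scheme} for $f$, of length $J$ and radius $R$, consists of smooth functions $c_0=f-\alpha,c_1,\dots,c_J$ such that $c_1-u,c_2,\dots,c_J$ have compact support and
\begin{equation}\label{scheme}
\sum_{l=0}^J\frac{(-\T)^lc_l}{l!}=0,\qquad \Big(\frac{R^2}l\Big)^{l/2}\|c_l\|_\infty<\min(\alpha,1-\alpha)\quad(1\le l\le J).
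\end{equation}
When $r\ge2$ we allow only $J=1$. Then $c_1$ is vector valued, and its product with a vector means the inner product. The function $c_l$ will describe the test when $l$ group means are outliers.

\begin{lemma}\label{l3}
Let a regular $f$ have a scheme of length $J$ and radius $R$. Let $R_1<R$ and $\kappa$ satisfy (i) or (ii) of Lemma \ref{l2}. For every $\epsilon>0$ there is $\lambda>0$ such that, for all large $n$, some smooth invariant test $\psi$ satisfies \eqref{orth} with $K=\kappa n$, and $|\psi(Z)-f(S)|\le\epsilon$ whenever $h_{\max}\le\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exactly unbiased function.} Put $B_j=\sum_{l=j}^J(-\T)^{l-j}c_l/(l-j)!$. Then $B_0=0$, the functions $B_1-u,B_2,\dots,B_J$ have compact support, and binomial inversion gives
\begin{equation}\label{inv}
c_l=\sum_{j=l}^J\frac{\T^{j-l}B_j}{(j-l)!}.
\end{equation}
We use two small parameters, choosing first $\eta<1/2$ and then $a<1$, both free of $n$. Let $\chi:\R^r\to[0,1]$ be smooth, equal to $1$ on $\|y\|\le1/2$ and to $0$ on $\|y\|\ge1$. Let $w\ge0$ be a smooth function of a symmetric matrix, supported within operator norm distance $\eta$ of $I$, with $\int_{\mathcal G}w(HH')\,dH=1$. By right invariance,
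\begin{equation}\label{haar}
\int_{\mathcal G}w(HQH')\,dH=1\quad\text{for every positive definite }Q.
\end{equation}
For $y_1,\dots,y_n\in\R^r$ write $y_A=\prod_{i\in A}y_i$, $s_{-A}=\sum_{i\notin A}y_i$ and $Q_{-A}=\sum_{i\notin A}y_iy_i'$. Define
\begin{gather*}
\Gamma(y)=\sum_{1\le|A|\le J}y_A\,B_{|A|}(s_{-A})\,w(Q_{-A})\prod_{i\notin A}\chi(y_i/a),\\
F(Z)=\alpha+\int_{\mathcal G}\Gamma(Hz_1,\dots,Hz_n)\,dH.
\end{gather*}
The function $F$ is invariant, and it is smooth where all $V_{-A}$ with $|A|\le J$ are nonsingular. By \eqref{haar},
\begin{equation}\label{growth}
|F-\alpha|\le Cn^J\max_{|A|\le J}\Lambda_A^J.
\end{equation}
So $F(G)$ is square integrable for large $n$. The term of $F$ indexed by $A$ is linear in each $z_i$ with $i\in A$, and no $\nu\in\mathcal A\cup\{0\}$ has a row of order one. Therefore $F$ satisfies \eqref{orth} for every $K$.

\emph{Step 2: sums over small points.} Consider any finite set of points with $\|y_i\|\le a$ and $\sum\|y_i\|^2\le C$. Put $s=\sum y_i$, $Q=\sum y_iy_i'$ and $\T_QB=s'B-\operatorname{tr}(Q\nabla B)$. For $0\le d\le j\le J$ we claim that
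\begin{equation}\label{newton}
\sum_{|A|=d}y_AB_j(s_{-A})w(Q_{-A})=w(Q)\frac{\T_Q^dB_j(s)}{d!}+O_\eta(a),
\end{equation}
uniformly in the points and in their number. The case $d=0$ is trivial. The case $d=1$ is Taylor's formula, with remainder $O_\eta(\sum\|y_i\|^3)$.

If $d\ge2$, then $r=1$ and $B_j(s)w(Q)$ has compact support, so we may suppose that $s$ is bounded. By Fourier inversion it suffices to treat the function $e^{\mathrm i(ts+vQ)}$, with an error $a$ times a polynomial in $|t|+|v|$. For this function the left side is $e^{\mathrm i(ts+vQ)}$ times the $d$th elementary symmetric function of the numbers $y_ie^{-\mathrm i(ty_i+vy_i^2)}$. Up to errors of the permitted size, their first power sum is $s-\mathrm itQ$, their second is $Q$, and the higher ones vanish. By Newton's identities the symmetric function is, up to such an error, the coefficient of $x^d$ in $\exp\{x(s-\mathrm itQ)-x^2Q/2\}$. This coefficient equals $e^{-\mathrm its}(s-Q\partial_s)^de^{\mathrm its}/d!$, which proves \eqref{newton}.

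On the support of $w$ we also have $\T_Q^dB_j=\T^dB_j+O(\eta)$, uniformly in $s$ and with a constant free of $w$.

\emph{Step 3: the range of $F$.} Let
\[
\Omega(R)=\{Z\text{ of rank }r:\ V_A\preceq R^2V_{-A}\text{ for all }|A|\le J\}.
\]
Take $Z\in\Omega(R)$, normalized so that $V=I$. For $|A|\le J$, $w(HV_{-A}H')$ vanishes outside the compact set
\[
\mathcal K=\{H\in\mathcal G:\ I/2\preceq HH'\preceq2(1+R^2)I\}.
\]
Fix $H\in\mathcal K$ and put $y_i=Hz_i$. Form a random set $E$ by including each $i$ independently with probability $1-\chi(y_i/a)$. Then $\prod_{i\notin A}\chi(y_i/a)=\Pr(E\subset A)$, and $\|y_i\|\le a$ for $i\notin E$. Apply \eqref{newton} to the points outside $E$, and use \eqref{inv}. This gives
\begin{equation}\label{mix}
F(Z)-\alpha=\int_{\mathcal K}\E_E\Big[\I\{|E|\le J\}\,w(Q_{-E})\;y_E\{c_{|E|}(s_{-E})+O(\eta)\}\Big]dH+O_\eta(a).
\end{equation}
If $w(Q_{-E})\ne0$ and $1\le|E|=l\le J$, then $\sum_{i\in E}\|y_i\|^2\le R^2(1+\eta)$. Hence $\|y_E\|\le\{R^2(1+\eta)/l\}^{l/2}$. By \eqref{scheme}, and since $f$ has compact range in $(0,1)$, there is $\epsilon_0>0$ such that for small $\eta$ the factor $y_E\{c_{|E|}+O(\eta)\}$ lies in $[-\alpha+2\epsilon_0,\,1-\alpha-2\epsilon_0]$. We take $\epsilon_0$ so small that this interval contains $0$.

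The total weight $\int_{\mathcal K}\E_E[\I\{|E|\le J\}w(Q_{-E})]\,dH$ is at most $1+O_\eta(a^2)$. To see this, let $A_*=\{i:\|z_i\|>2a\}$. For every $H\in\mathcal K$, the set $E$ contains $A_*$. If $|A_*|>J$, the weight is zero. Otherwise $w(Q_{-E})=w(HV_{-A_*}H')+O_\eta(a^2)$ whenever $|E|\le J$, and \eqref{haar} applies. Thus, for small $a$,
\begin{equation}\label{range}
\epsilon_0\le F\le1-\epsilon_0\quad\text{on }\Omega(R).
\end{equation}

If $h_{\max}\le\lambda$ and $\lambda$ is small enough, then $Z\in\Omega(R_1)$, and $E$ is empty for all $H\in\mathcal K$. When $w(HH')\ne0$, the matrix $H$ is within $O(\eta)$ of a rotation, so $f(HS)=f(S)+O(\eta)$ uniformly in $S$. By \eqref{mix}, we can choose $\eta$, $a$ and $\lambda$ so that
\begin{equation}\label{close}
|F(Z)-f(S)|\le\epsilon/2\quad\text{when }h_{\max}\le\lambda.
\end{equation}

\emph{Step 4: truncation and correction.} Choose a smooth invariant $\omega$ with values in $[0,1]$, equal to $1$ on $\Omega(R_1)$ and supported in the interior of $\Omega(R)$. Let $\mathcal V$ be the space of polynomials of degree at most $\kappa n$ on the Stiefel manifold, with norm $\E|P(U)|$. By \eqref{growth} and Lemma \ref{l2}, the functional
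\[
P\mapsto\E[(1-\omega(U))(F(U)-\alpha)P(U)]
\]
on $\mathcal V$ has norm at most $Cn^{2J}e^{-c_1n}$.

The functionals $P\mapsto\E[h(U)P(U)]$, with $h$ smooth and $|h|\le1$, form a convex set whose support function is $\E|P|$. Since $\mathcal V$ has finite dimension, this set contains the open unit ball of the dual space. So there is a smooth $h$, with $\|h\|_\infty\to0$ as $n\to\infty$, such that
\[
\E[hP]=\E[(1-\omega)(F-\alpha)P]\qquad(P\in\mathcal V).
\]
Average $h$ over rotations of $\R^r$, which preserves these identities, and extend it invariantly. Set
\[
\psi=\alpha+\omega(F-\alpha)+h.
\]
By \eqref{range}, $0\le\psi\le1$ for large $n$. If $|\nu|\le\kappa n$, then $\E[\He_\nu(G)\mid U]\in\mathcal V$. Hence $\E[(\psi-F)(G)\He_\nu(G)]=0$, and \eqref{orth} follows from Step 1. The approximation of $f(S)$ follows from \eqref{close}.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
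Choose regular functions $f_l$ that are within $1/l$ of $\I\{\|s\|^2>c_\alpha\}$ whenever $|\|s\|^2-c_\alpha|\ge1/l$. To obtain them, smooth the indicator, adjust its radius so that the mean is $\alpha$, and mix slightly with the constant $\alpha$.

Each $f_l$ has the scheme $J=1$, $c_1=u$, with the same radius $R=\min(\alpha,1-\alpha)/(2C_r)$. Take $R_1=R/2$, $\kappa=\min\{\kappa_0(r,R_1),1/(2r)\}$ and $c=\kappa/6$. For $k=\lceil2cn\rceil-1$ and large $n$, we have $3k\le\kappa n$ and $3k+3<\lfloor n/r\rfloor$.

Lemmas \ref{l3} and \ref{l1} give $\lambda_l>0$ and $n_l$ such that, for $n\ge n_l$, some test of strong order $cn$ is within $1/l$ of $f_l(S)$ on $\{h_{\max}\le\lambda_l\}$. Enlarge the $n_l$ so that they increase and $1/\log n_l\le\lambda_l$. Use the $l$th test for $n_l\le n<n_{l+1}$. This proves (a) and (b) with $\epsilon_n=2/l$. Part (c) follows from (b) and \eqref{first}.
\end{proof}

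\subsection{Proof of Theorem 2}

We need a converse to Lemma \ref{l1}. For $r=1$, write $D_j=\sum_{i=1}^n\partial_i^j$.

\begin{lemma}\label{l4}
Let $r=1$, let $\psi_{n,m}$ have order $\tau\ge1$, and put $k=\lceil2\tau\rceil-1$. Let $\psi$ be a weak-$*$ limit in $L^\infty(\R^n)$ of $\psi_{n,m}$ along a subsequence $m\to\infty$. For any $\sigma>0$, the function $\Psi(x)=\E\psi(\sigma(G+x))$ satisfies $\Psi(0)=\alpha$ and
\begin{equation}\label{nec}
D_{j_1}\cdots D_{j_l}\Psi(0)=0\quad\text{if }l\ge1,\ \text{all }j_i\ge3,\ \text{and }\sum_i(j_i-2)\le k.
\end{equation}
If the tests have strong order $\tau$, then also $D_j\Psi(0)=0$ for $3\le j\le3k-4$.
\end{lemma}

\begin{proof}
Let $\xi_{ij}/\sigma$ have a bounded density on $[-\sqrt3,\sqrt3]$, with mean $0$, variance $1$ and cumulants $\kappa_3,\kappa_4,\dots$. By \cite[Theorem 19.2]{br}, the density of $z_i/\sigma$ differs from its Edgeworth expansion through order $m^{-k/2}$ by $o(m^{-k/2})(1+|x|^{k+2})^{-1}$, uniformly in $x$. The difference is therefore $o(m^{-k/2})$ in $L^1$.

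Let $\Psi_m$ be defined from $\psi_{n,m}$ as $\Psi$ is from $\psi$. Multiplying the $n$ expansions gives
\[
\E\psi_{n,m}(Z)=\sum_{\sum_j(j-2)l_j\le k}\ \prod_{j=3}^{k+2}\frac1{l_j!}\Big(\frac{\kappa_jD_j}{j!\,m^{(j-2)/2}}\Big)^{l_j}\Psi_m(0)+o(m^{-k/2}).
\]
The left side is $\alpha+o(m^{-k/2})$, because $k<2\tau$.

The attainable vectors $(\kappa_3,\dots,\kappa_{k+2})$ contain an open set: perturb the uniform density by small polynomials orthogonal to $1,x,x^2$. So the coefficients of the above polynomial in the cumulants are fixed linear combinations of its values at finitely many attainable vectors. After $\alpha$ is subtracted from the constant term, every coefficient is $o(m^{-k/2})$. Thus $\Psi_m(0)\to\alpha$, and the derivatives of $\Psi_m$ listed in \eqref{nec} tend to zero. Each is the integral of $\psi_{n,m}$ against a fixed $L^1$ function, so the identities pass to $\psi$.

Under strong order, use these laws in group $i$ only, and $\mathcal N(0,\sigma^2)$ elsewhere. We obtain \eqref{nec} with $\partial_i^j$ in place of $D_j$. Write $j=3l+e$ with $e\in\{3,4,5\}$. The product $(\partial_i^3)^l\partial_i^e$ has weight $l+e-2\le(j+4)/3$, which is at most $k$ if $j\le3k-4$. Sum over $i$.
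\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Taking the components of $\xi_{ij}$ orthogonal to $\delta$ to be independent standard normal variables, and integrating them out, reduces the claim to $r=1$. Choose a subsequence that attains the upper limit and converges weak-$*$. Apply Lemma \ref{l4} with $\sigma=1$.

The limiting power is $\beta(\delta)=\Psi(\delta n^{-1/2}\mathbf 1)$. This is an entire function, with $\beta(0)=\alpha$ and $\beta^{(j)}(0)=n^{-j/2}D_1^j\Psi(0)$.

Fix $j\ge1$, and let $\gamma$ be the density of $\mathcal N(0,I_n/j)$. If $T_1,\dots,T_j$ are differential operators with constant coefficients, then $T_1\cdots T_j\Psi=\psi*T_1\gamma*\cdots*T_j\gamma$. Therefore
\begin{equation}\label{young}
|T_1\cdots T_j\Psi(0)|\le\prod_i\|T_i\gamma\|_1.
\end{equation}
We have $\|D_1\gamma\|_1\le\sqrt{nj}$, and so $|\beta^{(j)}(0)|\le j^{j/2}$.

Let $l=\lfloor k/(2j)\rfloor$ and $q=\He_l\He_{l+1}/(l+1)!$. This odd polynomial satisfies $\E[G_1q(G_1)]=1$ and, by the Cauchy--Schwarz inequality, $\E|q(G_1)|\le(l+1)^{-1/2}$. Write $q=\sum_eq_e\He_e$, where $e\le2l+1$ is odd and $q_1=1$. Define $\mathcal Q=\sum_eq_ej^{-(e-1)/2}D_e$. Then
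\[
\mathcal Q\gamma(x)=-\sqrt j\sum_iq(\sqrt j\,x_i)\gamma(x),\qquad \|\mathcal Q\gamma\|_1\le\frac{n\sqrt j}{\sqrt{l+1}}\le\sqrt{nj}\cdot\epsilon\sqrt j,
\]
where $\epsilon=\sqrt{2n/k}$.

The operator $\mathcal Q-D_1$ involves only $D_e$ with $3\le e\le2l+1$, and $j(2l-1)\le k$. Hence $(\mathcal Q-D_1)^j\Psi(0)=0$ by \eqref{nec}. Expand this power, isolate the term $D_1^j$, and bound the others by \eqref{young}. We obtain
\[
|\beta^{(j)}(0)|\le j^{j/2}\min\{1,(1+\epsilon\sqrt j)^j-1\}\le2\epsilon\,j^{(j+3)/2}.
\]
Sum the Taylor series of $\beta$, and use $k\ge\tau$.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}[Proof of (a)]
The Mills ratio satisfies $z_\alpha M_\alpha\le1$, and $M_\alpha\le M_{1/3}<1$. Put $\kappa=6\rho$, and choose $R_1<R<M_\alpha$ with $\kappa<\sqrt{1+R_1^2}-1$. Fix $J\ge2$ with $2R^J<\alpha$. We show that every regular $f$ close enough to $\I\{s>z_\alpha\}$ in $L^2(\varphi)$ has a scheme of length $J$ and radius $R$. Expectations of functions on $\R$ refer to the standard normal law.

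For bounded $h$ with $\E h=0$, let $\T^{-1}h(s)=\varphi(s)^{-1}\int_s^\infty h\varphi$. Then
\begin{equation}\label{mills}
|\T^{-1}h(s)|\le\|h\|_\infty\,\Phi(-|s|)/\varphi(s),
\end{equation}
and $\T^{-1}h$ has compact support if $h$ does. Set $u_1=u$ and $u_{l+1}=\T^{-1}(u_l-\E u_l)$. Write $f=\sum f_j\He_j$. Since $\T\He_j=\He_{j+1}$, we have $u_l=\sum_jf_{l+j}\He_j$.

We first bound the means of the $u_l$. We have $l!\,\E u_l=\E[f\He_l]$, which approaches $\varphi(z_\alpha)\He_{l-1}(z_\alpha)$ as $f$ approaches the indicator. For $j\ge1$, the zeros of $\He_j$ have mean $0$ and mean square $j-1$. The inequality of arithmetic and geometric means gives $|\He_j(z)|\le(z^2+j-1)^{j/2}$, and so $M_\alpha^j|\He_j(z_\alpha)|\le j^{j/2}$. Consequently
\[
(R^2/l)^{l/2}\varphi(z_\alpha)|\He_{l-1}(z_\alpha)|\le R\varphi(z_\alpha)<\alpha.
\]
For $f$ close enough to the indicator we thus have
\begin{equation}\label{low}
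(R^2/l)^{l/2}\,l!\,|\E u_l|<\alpha\qquad(1\le l<J).
\end{equation}

Next we bound $u_J$ itself. Comparing Hermite coefficients shows that
\[
u_J(s)=\int_0^1\frac{(1-t)^{J-1}}{(J-1)!}\,\E f^{(J)}\big(ts+\sqrt{1-t^2}\,G_1\big)\,dt.
\]
Gaussian integration by parts bounds the inner expectation by $\sqrt{J!}\,(1-t)^{-J/2}$. Hence $J!\,\|u_J\|_\infty\le2\sqrt{J!}$, and
\begin{equation}\label{high}
(R^2/J)^{J/2}J!\,\|u_J\|_\infty\le2R^J<\alpha.
\end{equation}

It remains to arrange compact supports. Let $\chi_L(s)=\chi(s/L)$ and $u_1^L=u$. For $l<J$ define
\[
\mu_l=\frac{\E[u_l^L\chi_L]}{\E\chi_L},\qquad u_{l+1}^L=\T^{-1}\{(u_l^L-\mu_l)\chi_L\},\qquad e_l=u_l^L(1-\chi_L)+\mu_l\chi_L,
\]
and put $e_J=u_J^L$. Then $u_l^L=e_l+\T u_{l+1}^L$, so $f-\alpha=\sum_{l=1}^J\T^le_l$. The functions $e_1-u,e_2,\dots,e_J$ have compact support.

By \eqref{mills} and dominated convergence, $\T^{-1}$ maps uniformly bounded, centered, pointwise convergent sequences to uniformly convergent ones. By induction, $u_l^L\to u_l$ uniformly as $L\to\infty$. Each $u_l$ vanishes at infinity. Therefore $\|e_l\|_\infty\to|\E u_l|$ for $l<J$, and $\|e_J\|_\infty\to\|u_J\|_\infty$. By \eqref{low} and \eqref{high}, the functions $c_l=(-1)^{l+1}l!\,e_l$ form the required scheme for large $L$.

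For $k=\lceil2\rho n\rceil-1$ and large $n$, we have $3k\le\kappa n$ and $3k+3<n$. Apply Lemmas \ref{l3} and \ref{l1}, and let $f$ approach the indicator as in the proof of Theorem \ref{t1}. We obtain scale invariant tests $\psi_n$ of strong order $\rho n$ with $\E|\psi_n-\I\{S>z_\alpha\}|\to0$ along every local sequence. Since $S\to\mathcal N(\delta,1)$ in law, they have the stated power and are efficient.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Suppose that an efficient family has the stated accuracy along an infinite set of $n$, to which we restrict attention. Fix $\delta>0$. For each $n$, take a weak-$*$ limit $\psi$ as $m\to\infty$. By Lemma \ref{l4}, at every scale $\sigma$ we have $\Psi(0)=\alpha$ and $D_j\Psi(0)=0$ for $3\le j\le K$. Here $K/n\to\kappa$, with $\kappa=6\rho$ in (b) and $\kappa=2\rho$ in (c).

We use Hunt--Stein averaging \cite{lr}. Average $\psi$ over permutations of its arguments, and then take a weak-$*$ limit of $(2L)^{-1}\int_{-L}^L\psi(e^tz)\,dt$ as $L\to\infty$. The identities and the lower bound on power hold at every scale, so they are preserved. We obtain symmetric, scale invariant tests $\psi_n$ with $\E\psi_n(G)=\alpha$ and
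\begin{equation}\label{one}
\E[\psi_n(G)\He_j(G_1)]=0\qquad(2\le j\le K).
\end{equation}
The case $j=2$ holds by symmetry, because $\psi_n(G)$ is independent of $\|G\|$.

Let $Y=n^{-1/2}\sum G_i$. Efficiency implies that the nonnegative variable
\[
(\I\{Y>z_\alpha\}-\psi_n(G))(e^{\delta Y}-e^{\delta z_\alpha})
\]
has expectation tending to zero. Hence $\E|\psi_n-\I\{Y>z_\alpha\}|\to0$ and $\E[\psi_nY]\to\varphi(z_\alpha)$. With $G_{-1}=(G_2,\dots,G_n)$, it follows that
\[
\beta_n:=\E[\psi_nG_1]\big/\E\|G_{-1}\|^{-1}\longrightarrow\varphi(z_\alpha).
\]

Put $x=G_1/\|G\|$ and
\[
\Delta=\psi_n(G)-\alpha-\beta_n\frac{G_1}{\|G_{-1}\|}=\psi_n(G)-\alpha-\frac{\beta_nx}{\sqrt{1-x^2}}.
\]
By \eqref{one} and the choice of $\beta_n$, $\Delta$ is orthogonal to $\He_j(G_1)$ for $0\le j\le K$, and hence to $G_1^j$. Since $\Delta$ is scale invariant, $\E[\Delta G_1^j]=\E\|G\|^j\,\E[\Delta x^j]$. So $\Delta$ is orthogonal to all polynomials in $x$ of degree at most $K$. Because $\psi_n\ge0$, every polynomial $q$ of degree at most $l=\lfloor K/2\rfloor-1$ satisfies
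\begin{equation}\label{pos}
\E\Big[\big\{\alpha(1-x^2)+\beta_nx\sqrt{1-x^2}\big\}\,q(-x)^2\Big]\ge0.
\end{equation}

The variable $x$ has density proportional to $(1-x^2)^{(n-3)/2}$. Its orthonormal (Gegenbauer) polynomials satisfy
\[
xp_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_j^2=\frac{j(j+n-3)}{(2j+n-4)(2j+n-2)}.
\]
If $j/n\to\kappa/2$, then $2a_j\to x_\kappa:=\sqrt{\kappa(\kappa+2)}/(1+\kappa)$. Take $L=\lfloor\sqrt n\rfloor$ and $q=L^{-1/2}\sum_{j=l-L+1}^lp_j$. Then $\E q(x)^2=1$, and the recurrence gives $\E[(x-x_\kappa)^2q(x)^2]\to0$.

The law of $x$ weighted by $q(-x)^2$ therefore converges to the point mass at $-x_\kappa$. Passing to the limit in \eqref{pos} gives
\[
\sqrt{\kappa(\kappa+2)}=\frac{x_\kappa}{\sqrt{1-x_\kappa^2}}\le\frac\alpha{\varphi(z_\alpha)}=M_\alpha.
\]
Thus $\kappa\le6\rho_\alpha$. This means $\rho\le\rho_\alpha$ in (b) and $\rho\le3\rho_\alpha$ in (c), contrary to the assumptions.
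\end{proof}

\end{document}
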